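# DIMENSION THRESHOLDS FOR UNBOUNDED TRAJECTORIES OF PERTURBED NONEXPANSIVE DYNAMICAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1], Alber studied dynamical systems driven by approximations $S(t)$ of a nonexpansive mapping $S$ with a fixed point. He showed that the residual $\|x(t)-Sx(t)\|$ tends to zero on an unbounded set of times if the errors are integrable or the trajectory is bounded. We drop both assumptions and require only $\|S(t)x-Sx\|\le h(t)$, where $h$ is continuous and decreases to zero. In Hilbert spaces, the residual tends to zero for all mappings and trajectories: for every such $h$ in dimension at most two; exactly for $h=O(t^{-1/2})$ in finite dimension at least three; and exactly for $h=o(t^{-1/2})$ in infinite dimension. Sufficiency holds in uniformly convex Banach spaces. For convergence on subsets, we give exact criteria in Euclidean $\mathbb R^3$, where the critical rate is $1/\ln t$, and in infinite-dimensional Hilbert spaces. In Euclidean $\mathbb R^4$, even the rates $t^{-a}$, $0<a<1/4$, are too slow for convergence on subsets.

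**Keywords.** Asymptotic regularity; Convergence on subsets; Differential inequalities; Nonexpansive mappings; Nonintegrable errors.

**2020 Mathematics Subject Classification.** 37C25, 47H09, 47J35.

## 1. Introduction and Preliminaries

Let $\Omega$ be a closed convex subset of a real uniformly convex Banach space $B$, and let $S:\Omega\to\Omega$ be nonexpansive. We assume throughout that its fixed point set $\mathscr N$ is nonempty. This set is closed and convex, and after a translation $0\in\mathscr N$. As in [1], $F=I-S$ is called the *clearance operator*. The number $\|Fx\|$ is the *residual* at $x$.

Suppose that $S$ is available only through mappings $S(t):\Omega\to\Omega$ satisfying

$$\|S(t)x-Sx\|\le h(t)\quad\forall x\in\Omega. \tag{1.1}$$

Alber [1] considered the system

$$\dot x(t)=-\omega(t)\big(x(t)-S(t)x(t)\big),\qquad \omega(t)>0,\qquad\int^\infty\omega(t)\,dt=\infty. \tag{1.2}$$

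We use $\int\omega$ as the time variable, so that $\omega\equiv1$ and $t\ge0$. All rates below refer to this time.

For exact data, the residual is $O(t^{-1/2})$ by the work of Baillon and Bruck [2]; see also [3, 5]. Iterations with summable errors were studied, for example, in [7]. The closest results to ours are those of Bravo, Cominetti and Pavez-Signé [4]. They estimate the residual of inexact Krasnoselskii–Mann iterations under a boundedness hypothesis. They also treat continuous time when $S$ has bounded range or the errors are integrable. In [1, Section 6], the residual of (1.2) is shown to vanish along an unbounded set of times, for integrable errors or for a trajectory known to be bounded. A priori boundedness is identified there as a principal difficulty.

Nonintegrable errors can make a trajectory unbounded even for $S=I$, but the residual is then identically zero. This suggests the question of the present paper: *which error bounds force the residual to vanish, whether or not the trajectory is bounded?*

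**Definition 1.1.** An *error bound* is a continuous nonincreasing function $h:[0,\infty)\to(0,\infty)$ tending to zero. An *$h$-trajectory* is a locally Lipschitz curve $x:[0,\infty)\to\Omega$ such that

$$\|\dot x(t)+Fx(t)\|\le h(t)\quad\text{for almost all }t. \tag{1.3}$$

We write $y(t)=Fx(t)$.

Solutions of (1.1), (1.2) are $h$-trajectories. Conversely, if $\Omega$ is a subspace, every $h$-trajectory solves (1.2) almost everywhere for the nonexpansive family $S(t)=S+\dot x(t)+Fx(t)$. All our counterexamples are of this kind.

**Definition 1.2.** An error bound $h$ is *admissible* for $B$ if $\lim_{t\to\infty}\|y(t)\|=0$ for all $\Omega$ and $S$ as above and all $h$-trajectories. It is *admissible on subsets* if the same holds with $\liminf$ in place of $\lim$.

Put

$$H(t)=\int_0^th(s)\,ds,\qquad L(t)=\int_1^t\frac{h(s)}s\,ds,\qquad \Lambda(h)=\liminf_{t\to\infty}\frac{L(t)}{\ln(1/h(t))}.$$

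For Hilbert spaces we obtain the following necessary and sufficient conditions.

| $\dim B$ | admissible | admissible on subsets |
|---|---|---|
| $1,2$ | every $h$ | every $h$ |
| $3$ | $h=O(t^{-1/2})$ | $\Lambda(h)=0$ |
| $4,5,\dots$ | $h=O(t^{-1/2})$ | not determined; see Remark 5.7 |
| $\infty$ | $h=o(t^{-1/2})$ | $\liminf h(t)H(t)=0$ |

The sufficiency of $h=o(t^{-1/2})$ is a short consequence of [4], and the infinite-dimensional examples use the familiar direct sums of slow rotations. The main contribution is in finite dimension.

Sections 2 and 3 contain the auxiliary statements. The first criterion in each row is proved in Section 4, and the second in Section 5.

Let $J(x)=\{j\in B^*:\|j\|=1,\ j(x)=\|x\|\}$. Nonexpansiveness gives

$$j(Fx-Fx')\ge0\quad\forall j\in J(x-x'). \tag{1.4}$$

In a Hilbert space, nonexpansiveness is equivalent to

$$Q(x,x'):=2\langle Fx-Fx',x-x'\rangle-\|Fx-Fx'\|^2\ge0. \tag{1.5}$$

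By Kirszbraun's theorem [6], a nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. It therefore suffices to define $F$ on a subset and check (1.5) there.

Two further observations simplify the examples. First, if $x$ is an $h$-trajectory for $S$ and $\lambda>0$, then $\lambda x$ is a $\lambda h$-trajectory for $\lambda S(\cdot/\lambda)$, with residual multiplied by $\lambda$. We call this *scaling*. Second, if $\Omega$ is a subspace, a curve satisfying (1.3) for $t\ge t_1$ extends to an $h$-trajectory by solving $\dot x=-Fx$ backwards.

## 2. Differential Inequalities

Let $d_A$ denote the distance to a set $A$, and $\partial d_A$ its subdifferential. Throughout this section, $x(t)$ is an $h$-trajectory.

**Lemma 2.1.** *Let $A\subseteq\mathscr N$ be nonempty, closed and convex. Then $j(Fx)\ge0$ for all $x\in\Omega$ and $j\in\partial d_A(x)$. For almost all $t$,*

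$$\frac d{dt}d_A(x(t))\le-j(y(t))+h(t)\quad\forall j\in\partial d_A(x(t)), \tag{2.1}$$

$$\frac d{dt}\|y(t)\|\le2h(t). \tag{2.2}$$

*In particular, $\|x(t)\|\le\|x(0)\|+H(t)$.*

*Proof.* We have $j(Fx)\ge d_A(x)-d_A(Sx)\ge0$. If $j\in\partial d_A(x(t))$, the function $s\mapsto d_A(x(s))-j(x(s))$ has a minimum at $t$. Hence the derivative in (2.1) equals $j(\dot x(t))$ whenever both derivatives exist, and (2.1) follows.

Put $e=\dot x+y$. At a point of differentiability,

$$y(t+\tau)=(1-\tau)y(t)+\tau e(t)+Sx(t)-Sx(t+\tau)+o(\tau).$$

Since $\|Sx(t)-Sx(t+\tau)\|\le\tau(\|y(t)\|+h(t))+o(\tau)$ as $\tau\downarrow0$, we obtain (2.2). ∎

We recall the constant-step case of [4, Theorem 1.1]. Let $0<\alpha<1$ and

$$x_{k+1}=(1-\alpha)x_k+\alpha(Sx_k+e_{k+1}),$$

where $x_k\in\Omega$ and $\|Sx_k-x_0\|\le\kappa$ for all $k$. Then

$$\|Fx_n\|\le\kappa\sigma_n+2\alpha\sum_{k=1}^n\sigma_{n-k}\|e_k\|+2\|e_{n+1}\|, \tag{2.3}$$

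where $\sigma_0=1$ and $\sigma_m=\min\{1,(\pi m\alpha(1-\alpha))^{-1/2}\}$.

**Lemma 2.2.** *For $s\ge0$ and $T>0$,*

$$\|y(s+T)\|\le\frac{2d_{\mathscr N}(x(s))}{\sqrt T}+5h(s)\sqrt T. \tag{2.4}$$

*Proof.* Take $\alpha=T/n$ and $x_k=x(s+k\alpha)$ for $k\le n$. Continue the sequence with $e_k=0$ for $k>n$. Then $\|e_k\|\le h(s)+O(\alpha)$. By Lemma 2.1, applied to single fixed points, we may take $\kappa=2d_{\mathscr N}(x(s))+Th(s)$. As $n\to\infty$, (2.3) yields the bound $\kappa/\sqrt{\pi T}+4h(s)\sqrt{T/\pi}$, which implies (2.4). ∎

In particular, if $s_n\to\infty$ and $\|x(s_n)\|\le M$, then

$$\limsup_{n\to\infty}\|y(s_n+T)\|\le 2M/\sqrt T\quad\forall T>0. \tag{2.5}$$

Consequently,

$$\liminf_{t\to\infty}\|y(t)\|>0\quad\Longrightarrow\quad\|x(t)\|\to\infty. \tag{2.6}$$

## 3. The Clearance Operator at Infinity

In this section $\dim B<\infty$. Let $\mathscr U$ be the compact, possibly empty, set of unit vectors $u$ such that $\mathbb R_+u\subseteq\mathscr N$.

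**Lemma 3.1.** *Let $\Sigma$ be a compact set of unit vectors disjoint from $\mathscr U$. There exist $c,R>0$ such that $j(Fx)\ge c$ whenever $x\in\Omega$, $\|x\|\ge R$, $x/\|x\|\in\Sigma$ and $j\in J(x)$.*

*Proof.* Otherwise there are $x_n\in\Omega$ and $j_n\in J(x_n)$ with

$$\|x_n\|\to\infty,\qquad x_n/\|x_n\|\to u\in\Sigma,\qquad j_n\to j\in J(u),\qquad j_n(Fx_n)\to0.$$

Fix $\lambda>0$ and set $z_n=\lambda x_n/\|x_n\|$. For large $n$, we have $z_n\in\Omega$ and $j_n\in J(z_n)\cap J(x_n-z_n)$. By (1.4), $0\le j_n(Fz_n)\le j_n(Fx_n)$. In the limit,

$$j(S(\lambda u))=\lambda\ge\|S(\lambda u)\|.$$

Strict convexity gives $S(\lambda u)=\lambda u$. Thus $u\in\mathscr U$, a contradiction. ∎

**Lemma 3.2.** *Let $\dim B=2$, $u\in\mathscr U$ and $A=\mathbb R_+u$. There exist $c>0$ and an open cone containing $u$ such that every $x\in\Omega$ in this cone admits $j\in\partial d_A(x)$ with $j(Fx)\ge c\|Fx\|$.*

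*Proof.* Choose $j_0\in B^*$ and $v\in B$ of norm one with $j_0(u)=0$ and $j_0(v)=1$. Consider the cone of points $x=au+bv$ with $|b|<a$. If $b=0$, then $Fx=0$. By symmetry we may assume $b>0$. Since $d_A\ge j_0$ everywhere, with equality at $x$, we have $j_0\in\partial d_A(x)$.

Fix $j_\pm\in J(v\pm u)$. Strict convexity gives $\|v\pm u\|>1$, so $\pm j_\pm(u)>0$. Comparing $x$ with the fixed points $(a\mp b)u$ in (1.4), we get $j_\pm(Fx)\ge0$. Write $Fx=\alpha u+\beta v$, where $\beta=j_0(Fx)\ge0$. Then

$$-\alpha j_+(u)\le\beta,\qquad\alpha|j_-(u)|\le\beta.$$

Hence $\|Fx\|$ is at most a constant multiple of $\beta$. ∎

Let $\Gamma$ be the set of all limits of sequences $Fx_n$ with $x_n\in\Omega$ and $\|x_n\|\to\infty$. The next lemma is related to the local boundedness of monotone operators [9].

**Lemma 3.3.** *If $\dim B=2$, then $\Gamma$ is contained in finitely many curves*

$$g_k(b)=\varphi_k(b)u_k+bw_k,\qquad b\in\mathbb R,$$

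*where $(u_k,w_k)$ is a basis and $\varphi_k$ is Lipschitz.*

*Proof.* Let $v=\lim Fx_n\in\Gamma$, where, after passing to a subsequence, $x_n/\|x_n\|\to u$. For $z\in\Omega$, passing to the limit in (1.4) gives $j\in J(u)$ with $j(Fz-v)\le0$. Since $J(u)$ is compact, every $v'\in\Gamma$ also satisfies $j(v'-v)\le0$ for some $j\in J(u)$.

Take a finite $1/4$-net $\{u_k\}$ of the unit sphere, and complete each $u_k$ to a basis by a unit vector $w_k$. Let $\Gamma_k$ consist of those $v$ for which $u$ can be chosen with $\|u-u_k\|\le1/4$. For $v,v'\in\Gamma_k$, write $v'-v=au_k+bw_k$. Interchanging the points, assume $a\ge0$. Then

$$0\ge j(v'-v)\ge\tfrac34a-|b|.$$

Thus $\Gamma_k$ is a Lipschitz graph over a subset of $\mathbb R$. Extend the corresponding function to $\mathbb R$. ∎

## 4. Dynamical Systems: Convergence of the Residual

### 4.1 Sufficient conditions

**Theorem 4.1.** *If $B$ is uniformly convex and $\dim B\le2$, then every error bound is admissible.*

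*Proof.* A line embeds isometrically in the Euclidean plane, so assume $\dim B=2$.

a) We first show that $\liminf\|y(t)\|=0$. Otherwise $\|x(t)\|\to\infty$ by (2.6). Cover $\mathscr U$ by finitely many cones from Lemma 3.2, with corresponding rays $A_1,\dots,A_m$. Apply Lemma 3.1 to the remaining directions, and put

$$V(x)=\|x\|+\sum_{k=1}^md_{A_k}(x).$$

By (2.1), each summand has derivative at most $h(t)$ along the trajectory. For almost all large $t$, at least one has derivative at most $-c+h(t)$, with a fixed $c>0$. Hence $V(x(t))\to-\infty$, which is impossible.

b) Suppose that $\limsup\|y(t)\|>\rho>0$. Put $n_k(b)=\|g_k(b)\|$, with $g_k$ from Lemma 3.3. A Lipschitz function on $\mathbb R$ maps null sets, and the set where its derivative vanishes, to null sets. We can therefore choose $r\in(0,\rho)$ such that, whenever $n_k(b)=r$, both $\dot g_k(b)$ and $\dot n_k(b)$ exist and $\dot n_k(b)\ne0$. Each set $n_k^{-1}(r)$ is then compact and discrete. Thus the curves $g_k$ meet the sphere of radius $r$ in a finite set $E$.

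Fix $0<\delta<\rho-r$. By a), there are intervals $[s_n,t_n^*]$ with $s_n\to\infty$ such that

$$\|y(s_n)\|=r,\qquad\|y(t_n^*)\|=\rho,\qquad\|y\|\ge r\ \text{ on }[s_n,t_n^*].$$

Let $t_n$ be the first time after $s_n$ at which $\|y\|=r+\delta$. By (2.2), $t_n^*-t_n\to\infty$. It follows from (2.5) that $\min_{[s_n,t_n]}\|x\|\to\infty$.

Along a subsequence, the sets $y([s_n,t_n])$ converge in the Hausdorff metric to a compact connected set

$$Y_\delta\subseteq\Gamma\cap\{r\le\|v\|\le r+\delta\}.$$

We may also assume that $y(s_n)\to v_\delta$, $y(t_n)\to v_\delta'$ and, by (1.3),

$$\frac{x(s_n)-x(t_n)}{t_n-s_n}\to w_\delta\in\operatorname{conv}Y_\delta.$$

By (1.4), there exists $j_\delta\in J(w_\delta)$ with

$$j_\delta(v_\delta'-v_\delta)\le0. \tag{4.1}$$

c) Let $\delta\to0$ along a suitable sequence. The sets $Y_\delta$ converge to a connected subset of $E$, hence to one point $v$. Thus $v_\delta=v$ eventually and $w_\delta\to v$. We may assume that $j_\delta\to j\in J(v)$ and that $v_\delta'=g_k(b_\delta)$ with $k$ fixed. Then $b_\delta\to b$, where $g_k(b)=v$. Since $\delta=n_k(b_\delta)-n_k(b)$,

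$$\frac{v_\delta'-v}\delta\to\frac{\dot g_k(b)}{\dot n_k(b)}.$$

The nonnegative function $n_k-j\circ g_k$ vanishes at $b$, so $j(\dot g_k(b))=\dot n_k(b)$. Dividing (4.1) by $\delta$ and passing to the limit gives $1\le0$, a contradiction. ∎

**Theorem 4.2.** *Let $B$ be uniformly convex. Every error bound $h=o(t^{-1/2})$ is admissible. If $\dim B<\infty$, every error bound $h=O(t^{-1/2})$ is admissible.*

*Proof.* In the first case $\|x(t)\|=o(\sqrt t)$, and we apply (2.4) with $s=T=t/2$.

In the second case, choose $C$ such that $h(t)\le C/\sqrt t$ and $\|x(t)\|\le C\sqrt t$ for $t\ge1$. Fix $0<\delta<1/4$. Apply Lemma 3.1 to the unit vectors at distance at least $\delta$ from $\mathscr U$, or to the whole sphere if $\mathscr U=\emptyset$. We obtain $c,R>0$ such that

$$d_{\mathscr N}(x)>R+\delta\|x\|\quad\Longrightarrow\quad j(Fx)\ge c\quad\forall j\in J(x).$$

For large $t$, there is $s\in[(1-2\delta)t,(1-\delta)t]$ with $d_{\mathscr N}(x(s))\le R+\delta C\sqrt t$. Otherwise (2.1) would make $\|x\|$ decrease on this interval by at least $c\delta t/2>C\sqrt t$. Now (2.4), with $T=t-s$, gives

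$$\|y(t)\|\le\frac{2R}{\sqrt{\delta t}}+12C\sqrt\delta.$$

Let $t\to\infty$ and then $\delta\to0$. ∎

### 4.2 Necessary conditions

**Theorem 4.3.** *Let $h$ be an error bound with $\limsup\sqrt t\,h(t)=\infty$. There exist a nonexpansive self-mapping $S$ of Euclidean $\mathbb R^3$, with $S0=0$, and an $h$-trajectory whose residual is unbounded.*

*Proof.* a) Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and put $F=0$ on the ray $\{0\}\times[0,\infty)$. For parameters $M_k\ge k$ and $0<\nu_k\le1/2$, set $z_k=M_k/\nu_k$. On the annuli

$$E_k=\{(w,z_k):\nu_k\le|w|\le k/\nu_k\},\qquad k=1,2,\dots,$$

define

$$F(w,z_k)=\big((\nu_k^2-i\nu_k)w,\,-q\big),\qquad q=\frac{\nu_k^2|w|^2}{8z_k}.$$

We verify (1.5). For $x=(w,z_k)\in E_k$, put $\rho=\nu_k|w|\le k$. Then $q\le\rho\nu_k/8$ and $\|Fx\|^2\le\frac74\rho^2$. For a point $x'=(0,z)$ of the ray,

$$\langle Fx,x-x'\rangle=\rho^2-q(z_k-z)\ge\tfrac78\rho^2,$$

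so $Q(x,x')\ge0$.

If $x'=(w',z_k)\in E_k$, put $\Delta=\nu_k|w-w'|$. Then $|q-q'|\le\Delta/8$, and

$$Q(x,x')=(1-\nu_k^2)\Delta^2-(q-q')^2\ge0.$$

Finally, suppose that $E_1,\dots,E_{k-1}$ have been chosen. On their union, $\|x'\|,\|Fx'\|\le K$ and $q'\ge\sigma$ for some $K,\sigma>0$. Take $M_k\ge\max\{k,2K,k^2/(4\sigma)\}$. Then $q\le\sigma/2$ on $E_k$ and $z_k-z'\ge z_k/2$. Hence

$$\begin{aligned}Q(x,x')&\ge\frac{\sigma z_k}2-2(2k+K)\Big(\frac k{\nu_k}+K\Big)-(2k+K)^2\\&\ge\frac1{\nu_k}\Big(\frac{\sigma M_k}2-3(2k+K)^2\Big).\end{aligned}$$

Increasing $M_k$ makes this nonnegative *for every* $\nu_k\in(0,1/2]$.

Start with $M_1=T_0=1$. Once $M_k$ is fixed, the hypothesis on $h$ allows us to choose $T_k\ge2T_{k-1}$ such that

$$\nu_k:=\frac{h(T_k)}{3k}\le\frac12,\qquad\frac{2(M_k+k)}{\nu_k^2}\le\frac{T_k}2. \tag{4.2}$$

This completes the induction. Extend $S=I-F$ to $\mathbb R^3$.

b) The trajectory rests at the origin except for one excursion in each interval $[T_k/2,T_k]$. It ascends the ray to height $z_k$ with speed $\nu_k$, and then moves horizontally to $(\nu_k,z_k)$ with the same speed. Since $F$ is $2$-Lipschitz and vanishes on the ray, $\|\dot x+Fx\|\le3\nu_k$ on these segments.

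Next it moves in $E_k$ with angular velocity $\nu_k$, while $|w|$ increases to $k/\nu_k$ and decreases back to $\nu_k$, both at rate $\nu_k$. The angular motion cancels the term $-i\nu_kw$, so

$$\|\dot x+Fx\|\le\nu_k+\nu_k^2|w|+q\le3k\nu_k=h(T_k)\le h(t).$$

It then returns to the origin by a radial segment and the ray, again with speed $\nu_k$. The excursion lasts $2(M_k+k)/\nu_k^2$, as permitted by (4.2). At its outermost point, $\|Fx\|\ge k$. ∎

**Theorem 4.4.** *Let $B$ be a Hilbert space and $h$ an error bound. If $3\le\dim B<\infty$, then $h$ is admissible if and only if $h=O(t^{-1/2})$. If $\dim B=\infty$, then $h$ is admissible if and only if $h=o(t^{-1/2})$.*

*Proof.* We may take any closed subspace as $\Omega$. By Theorems 4.2 and 4.3, it remains to prove necessity in the real Hilbert space $\ell^2(\mathbb C)$.

For $0<\nu_k\le1$, define $(Fx)_k=(\nu_k^2-i\nu_k)x_k$. Then $I-F$ is nonexpansive. For $x_k(t)=a_k(t)e^{i\nu_kt}$ with $a_k\ge0$,

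$$|(\dot x+Fx)_k|=|\dot a_k+\nu_k^2a_k|,\qquad\|Fx\|\ge\nu_ka_k. \tag{4.3}$$

Fix a smooth function $0\le\chi\le1$, supported in $[1/4,1]$ and equal to one on $[1/3,2/3]$. If $h$ is not $o(t^{-1/2})$, choose $T_k\ge1$ with $T_{k+1}\ge5T_k$ and $\inf_k\sqrt{T_k}\,h(T_k)>0$. Take

$$\nu_k=T_k^{-1/2},\qquad a_k(t)=\sqrt{T_k}\,\chi(t/T_k).$$

The supports are disjoint, so (4.3) gives $\|\dot x+Fx\|=O(h)$ and $\|y(T_k/2)\|\ge1$. Scaling finishes the proof. ∎

## 5. Dynamical Systems: Convergence on Subsets

The trajectory of Theorem 4.3 returns to $\mathscr N$ infinitely often. We now show that keeping the residual away from zero at all large times requires much larger errors in $\mathbb R^3$.

**Theorem 5.1.** *For an error bound $h$, let $\Theta(h)$ be the supremum of $\liminf_{t\to\infty}\|y(t)\|$ over all $\Omega$, $S$ as in Section 1 and all $h$-trajectories in Euclidean $\mathbb R^3$. Then*

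$$\tfrac1{16}\Lambda(h)\le\Theta(h)\le10^5\Lambda(h). \tag{5.1}$$

*In particular, $h$ is admissible on subsets for this space if and only if $\Lambda(h)=0$.*

**Remark 5.2.** If $h=o(1/\ln t)$, then $\Lambda(h)=0$. If $h\sim c/\ln t$ with $c>0$, then $\Lambda(h)=c$.

Both $\Theta$ and $\Lambda$ are positively homogeneous. The two inequalities in (5.1) are proved in Subsections 5.1 and 5.2.

### 5.1 The upper estimate in $\mathbb R^3$

Composing $S$ with the metric projection onto $\Omega$, we may assume $\Omega=\mathbb R^3$. By scaling, it suffices to prove $\Lambda(h)\ge10^{-5}$ under the assumption

$$\|y(t)\|\ge1\quad\text{for all large }t. \tag{5.2}$$

Then $\|x(t)\|\to\infty$ by (2.6). Lemma 3.1 and (2.1) therefore show that $\mathscr U\ne\emptyset$.

For $u\in\mathscr U$, comparison with the fixed points $\lambda u$, $\lambda\to\infty$, gives $\langle Fx,u\rangle\le0$ for all $x$. If also $-u\in\mathscr U$, then $F$ takes values in $u^\perp$, and (1.5) gives $F(x+\lambda u)=Fx$. The projection of $x(t)$ onto $u^\perp$ would be a planar $h$-trajectory with the same residual, contrary to Theorem 4.1.

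Thus the convex cone $\mathbb R_+\mathscr U$ contains no line, and $0\notin\operatorname{conv}\mathscr U$. Normalizing the point of least norm in $\operatorname{conv}\mathscr U$, we obtain $u\in\mathscr U$ and $\gamma>0$ such that $\langle u,u'\rangle\ge2\gamma$ for all $u'\in\mathscr U$.

Use cylindrical coordinates $(r,\theta,z)$ with $z=\langle x,u\rangle$. Outside the ray $A=\mathbb R_+u$, define the continuous nonnegative functions

$$q=-\langle Fx,u\rangle,\qquad f=\langle Fx,\nabla d_A(x)\rangle+q.$$

For $z\ge0$ and $r>0$, write

$$Fx=p\,e_r-r\nu\,e_\theta-q\,u.$$

In this region $f=p+q$, and $\langle Fx,x\rangle\ge0$ gives $pr\ge qz\ge0$. Everywhere outside $A$ we have $f\ge\langle Fx,x\rangle/\|x\|$. Lemma 3.1 therefore provides $c>0$ such that

$$f\ge c\quad\text{if }z\le\gamma\|x\|\text{ and }\|x\|\text{ is large}. \tag{5.3}$$

For two points outside $A$ with $z,z'\ge0$, put $\phi=\theta'-\theta$. Expanding $\langle Fx-Fx',x-x'\rangle\ge0$ gives

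$$rr'(\nu'-\nu)\sin\phi\le(p-p')(r-r')+(pr'+p'r)(1-\cos\phi)-(q-q')(z-z'). \tag{5.4}$$

**Lemma 5.3.** *Assume (5.2). For all sufficiently large $R$ and every closed arc $\Sigma$ of length $\pi/2$, there is a point $x$ with*

$$R\le\|x\|\le2R,\quad z>0,\quad\theta\in\Sigma,\quad\|Fx\|\ge1,\quad f(x)\le1600h(R).$$

*Proof.* Put $\varepsilon=h(R)$. The constants in $O(\varepsilon)$ below are absolute, and $R$ is taken large.

a) *Selection of a time interval.* Let $\|x(t)\|$ pass from $R$ to $2R$ during $[a,b]$, staying between these values. Since $\|x(t)\|=o(t)$, we have $a\ge R$. Thus $h\le\varepsilon$ on $[a,b]$, and $b-a\ge R/\varepsilon$ by (2.1). The function $V=d_A-z$ takes values in $[-2R,4R]$ there and satisfies $\dot V\le-f+2\varepsilon$. Hence

$$\int_a^bf\,dt\le6R+2\varepsilon(b-a)\le8\varepsilon(b-a).$$

We use the selection argument of Pliss's lemma [8]. Let $t^*$ minimize $\int_a^tf-16\varepsilon(t-a)$ on $[a,b]$. The minimum is at most $-8\varepsilon(b-a)$, so $t^*-a\ge R/(2\varepsilon)$. Moreover,

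$$\int_{t^*-\tau}^{t^*}f\,dt\le16\varepsilon\tau,\qquad0\le\tau\le t^*-a. \tag{5.5}$$

Mark values at $t^*$ by a star. Then $f^*\le16\varepsilon$, so $z^*>\gamma R$ by (5.3). Also $0<r^*\le2R$, and therefore $W=[t^*-100r^*,t^*]$ lies in $[a,b]$.

We have $|\dot z|\le f+\varepsilon$, and $|\dot r|\le f+\varepsilon$ when $z\ge0$. By (5.5), $z>0$ on $W$, and at time $t^*-\tau\in W$,

$$|z-z^*|\le17\varepsilon\tau,\qquad|r-r^*|\le17\varepsilon\tau. \tag{5.6}$$

b) *The trajectory turns through one radian.* Choose $\theta(t)$ continuously on $W$, with the orientation for which $\nu^*>0$. By (5.2), $r^*\nu^*\ge1-16\varepsilon$. Put $\phi(\tau)=\theta(t^*)-\theta(t^*-\tau)$. Since $|\dot\theta-\nu|\le\varepsilon/r$, there is a largest $\tau_0\in(0,2r^*]$ such that

$$\frac\tau{2r^*}\le\phi(\tau)\le1,\qquad0\le\tau\le\tau_0.$$

Apply (5.4) to $x=x(t^*-\tau)$ and $x'=x(t^*)$, where $0<\tau\le\tau_0$. By (5.6), its right side is at most

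$$(f+f^*)\big(17\varepsilon\tau+\tfrac12\max\{r,r^*\}\phi^2\big)\le(f+f^*)\,r^*\phi\,\big(\tfrac12+O(\varepsilon)\big).$$

As $\sin\phi\ge\phi/2$, this gives $r^*(\nu^*-\nu)\le2(f+f^*)$. Integrating and using (5.5), we obtain

$$r^*\phi(\tau_0)\ge(1-82\varepsilon)\tau_0>\tau_0/2.$$

By maximality, $\phi(\tau_0)=1$.

c) *The trajectory spends time in every sector.* Let $\xi$ solve $\dot\xi=-F\xi$ on $W$ and agree with $x$ at the left endpoint. Monotonicity of $F$ gives $\|\xi-x\|\le100\varepsilon r^*$. Put

$$\tau_m=2^{-m}\tau_0,\qquad D_m(t)=\|\xi(t+\tau_m)-\xi(t)\|/r^*.$$

The exact flow is nonexpansive, so each $D_m$ is nonincreasing. Consequently $D_m\le2D_{m+1}$. By (5.6),

$$D_m(t)=\big|e^{i\theta(t+\tau_m)}-e^{i\theta(t)}\big|+O(\varepsilon). \tag{5.7}$$

Part b) now implies $D_0>1/2$ on $W'=[t^*-100r^*,t^*-\tau_0]$.

For $t\in W'$, let $m(t)$ be the largest $m$ with $D_m(t)\ge1/2$. This function is nonincreasing, so its level sets $W_m$ are intervals. On $W_m$ we have $1/2\le D_m<1$. By (5.7), the increment $\theta(t+\tau_m)-\theta(t)$, reduced to $(-\pi,\pi]$, has absolute value in $[0.4,1.1]$. By continuity, its sign is constant on $W_m$.

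Since $16\cdot0.4>2\pi$ and $1.1<\pi/2$, any progression $t,t+\tau_m,\dots,t+16\tau_m$ in $W_m$ contains a time at which $\theta\in\Sigma$. Thus each subinterval of $W_m$ of length $17\tau_m$ contains a set of such times of measure at least $\tau_m$. Their total measure in $W$ is at least

$$\sum_m\Big(\frac{|W_m|}{17}-\tau_m\Big)\ge\frac{98r^*}{17}-4r^*>r^*.$$

By (5.5), $\int_Wf\le1600\varepsilon r^*$. Hence $f\le1600\varepsilon$ at one of these times. ∎

*Proof of the upper estimate in (5.1).* Put $\delta_k=1600h(2^k)$. For $k\ge k_0$, with $k_0$ large, choose points $x_k$ successively from Lemma 5.3 with $R=2^k$. Each satisfies $r_k|\nu_k|\ge1-\delta_k\ge1/2$. Orient $\theta$ so that $\nu_{k_0}>0$, and choose the subsequent arcs so that

$$\theta_k-\theta_{k+1}\in[\pi/4,3\pi/4]\pmod{2\pi}.$$

Apply (5.4) with $x=x_{k+1}$ and $x'=x_k$. The norms of these points differ by a factor of at most four. Since $qz\le pr$,

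$$qz'\le4q(r+z)\le4fr,$$

and similarly $q'z\le4f'r'$. The right side of (5.4) is therefore at most

$$(p+p')(r+r')+qz'+q'z\le6\delta_k(r+r').$$

It follows that

$$\nu_k-\nu_{k+1}\le6\sqrt2\,\delta_k\Big(\frac1{r_k}+\frac1{r_{k+1}}\Big)\le17\delta_k(|\nu_k|+|\nu_{k+1}|).$$

For large $k_0$, induction gives $\nu_{k+1}\ge e^{-40\delta_k}\nu_k>0$.

On the other hand, (1.5) with $x'=0$ gives $r_k^2\nu_k^2\le2p_kr_k$, so $\nu_k\le4\delta_k$. Combining the two estimates, for $2^{n-1}\le t\le2^n$ we obtain

$$\ln\frac1{h(t)}\le\ln\frac1{h(2^n)}\le C+64000\sum_{k=k_0}^{n-1}h(2^k)\le C+\frac{64000}{\ln2}L(t),$$

with $C$ independent of $t$. Hence $\Lambda(h)\ge10^{-5}$. ∎

### 5.2 Trajectories whose residual stays away from zero

In this subsection, a prime denotes the value of a function at a second time $t'>t$.

**Lemma 5.4.** *Let $p,r:[t_1,\infty)\to(0,\infty)$ and $\zeta,\eta:[t_1,\infty)\to\mathbb R^m$ be continuously differentiable, with $p$ nonincreasing and $r$ nondecreasing. Suppose that*

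$$p\le1,\qquad pr\ge8,\qquad\|\eta\|\le1,\qquad\langle\eta,\zeta\rangle\ge-pr/2,$$

*and that, for all $t'>t\ge t_1$,*

$$G:=\langle\eta'-\eta,\zeta'-\zeta\rangle\ge\frac{(r'-r)^2}{pr'}+(p-p')(r'-r)+(p-p')^2+\|\eta'-\eta\|^2. \tag{5.8}$$

*Then there exist a nonexpansive self-mapping $S$ of $\mathbb C\times\mathbb R^m$, with $S0=0$, and a curve $x(t)$, $t\ge t_1$, such that*

$$\|Fx(t)\|\ge1,\qquad\|\dot x+Fx\|\le\dot r+p+\|\dot\zeta+\eta\|.$$

*Proof.* Set $F0=0$ and, for all $t\ge t_1$ and all $\theta$,

$$F(re^{i\theta},\zeta)=((p-i)e^{i\theta},\eta).$$

For such a point $x$, we have $\|Fx\|^2\le3\le pr\le2\langle Fx,x\rangle$, so $Q(x,0)\ge0$.

For two such points with $t\le t'$, put $\kappa=1-\cos(\theta'-\theta)$. The expansion used for (5.4) gives

$$\begin{aligned}\langle Fx-Fx',x-x'\rangle&\ge G-(p-p')(r'-r)+pr'\kappa-(r'-r)\sqrt{2\kappa}\\&\ge G-(p-p')(r'-r)-\frac{(r'-r)^2}{pr'}+\frac{pr'\kappa}2\\&\ge(p-p')^2+\|\eta'-\eta\|^2+4\kappa\\&\ge\tfrac12\|Fx-Fx'\|^2.\end{aligned}$$

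Thus $F$ is well defined and $I-F$ has a nonexpansive extension. Take $x=(re^{i\theta},\zeta)$ with $\dot\theta=1/r$. Then $\dot x+Fx=((\dot r+p)e^{i\theta},\dot\zeta+\eta)$. ∎

*Proof of the lower estimate in (5.1).* By homogeneity, it suffices to show that $\Lambda(h)>8$ implies $\Theta(2h)\ge1$. Take $m=1$ and

$$p(t)=\int_t^{et}\frac{h(s)}s\,ds,\quad r(t)=\exp\Big(\frac18\int_1^t\frac{p(s)}s\,ds\Big),\quad\zeta=\sqrt t,\quad\eta=-\frac{pr}{2\sqrt t}.$$

Then $h(et)\le p(t)\le h(t)$, $0\le-t\dot p\le h(t)$, and $r=t^{o(1)}$. Since $\Lambda(h)>8$,

$$\ln(pr)\ge\tfrac18\big(L(et)-L(e)\big)-\ln\frac1{h(et)}\longrightarrow\infty.$$

For large $t_1$, only (5.8) remains to be checked.

Put $\ell=\ln(t'/t)$ and $\mu=\ln(r'/r)\le p\ell/8$. We have

$$G=\frac r2\big(p-p'e^{\mu-\ell/2}\big)(e^{\ell/2}-1).$$

Consequently,

$$G\ge\frac{pr}2(1-e^{-\ell/4})(e^{\ell/2}-1)\ge4pr\sinh^2\frac\ell8,\qquad G\ge\frac r2(p-p')(e^{\ell/2}-1). \tag{5.9}$$

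By convexity of $\sinh$ on $[0,\infty)$,

$$\frac{(r'-r)^2}{pr'}=\frac{4r}p\sinh^2\frac\mu2\le pr\sinh^2\frac\ell8\le\frac G4.$$

Next, $r'-r\le\frac{pr}4(e^{\ell/2}-1)$ and $p-p'\le h(t)\ell\le2h(t)(e^{\ell/2}-1)$. The last inequality in (5.9) therefore gives

$$(p-p')(r'-r)+(p-p')^2\le\Big(\frac p2+\frac{4h(t)}r\Big)G.$$

Finally, $|\dot\eta|/\dot\zeta=O(r/t)\to0$, so $(\eta'-\eta)^2\le o(1)G$, uniformly in $t'>t$. This proves (5.8) for large $t_1$.

Both $\dot r=pr/(8t)$ and $\dot\zeta+\eta=(1-pr)/(2\sqrt t)$ are $o(p)$. Lemma 5.4 thus yields a $2h$-trajectory with residual at least one for all large $t$. Theorem 5.1 is proved. ∎

### 5.3 Higher dimensions

The logarithmic threshold is special to dimension three.

**Theorem 5.5.** *For $0<a<1/4$, the error bound $h(t)=(1+t)^{-a}$ is not admissible on subsets in any Hilbert space of dimension at least four.*

*Proof.* Apply Lemma 5.4 with $m=2$, a large constant $K$, and

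$$p=t^{-a},\qquad r=8t^a,\qquad\zeta=K(t^{3a},t^{1-a}),\qquad\eta=(t^{-a},-t^{3a-1}).$$

Here $pr=8$ and $\langle\eta,\zeta\rangle=0$. Put $\ell=\ln(t'/t)$ and $\lambda=(1-2a)/(2a)>1$. Then

$$G=4K(tt')^a\big(\sinh^2(\lambda a\ell)-\sinh^2(a\ell)\big)\ge K(\lambda^2-1)\big((t')^a-t^a\big)^2.$$

For $t\ge1$, the functions $p,r,\eta$ are Lipschitz in the variable $t^a$, and $pr'\ge8$. Hence (5.8) holds for large $K$. Since $\dot r+p+\|\dot\zeta+\eta\|=O(t^{-a})$, scaling completes the proof. ∎

**Theorem 5.6.** *Let $B$ be a Hilbert space. An error bound with $\liminf h(t)H(t)=0$ is admissible on subsets. If $\dim B=\infty$, this condition is also necessary.*

*Proof.* By (1.5),

$$\frac d{dt}\|x\|^2\le-\|y\|^2+2h\|x\|.$$

Suppose that $\|y\|\ge\rho>0$ eventually and $\liminf hH=0$. By Lemma 2.1, there are arbitrarily large $t_1$ with $2h(t_1)(\|x(t_1)\|+1)<\rho^2/2$. After such a time, the derivative is at most $-\rho^2/2$ as long as $\|x\|\le\|x(t_1)\|+1$. This bound therefore persists, and $\|x\|^2$ becomes negative, a contradiction.

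Conversely, let $\liminf hH>0$, so that $H(t)\to\infty$. In the construction of Theorem 4.4, take

$$\nu_k=2^{-k},\qquad a_k(t)=2^k\chi(2^{-k}H(t)).$$

At any time, at most two of the $a_k$ are nonzero. For these, $|\dot a_k|=O(h)$ and $\nu_k^2a_k\le2^{-k}\le1/H=O(h)$. For every large $t$, some $k$ has $\nu_ka_k=1$. By (4.3) and scaling, $h$ is not admissible on subsets. ∎

**Remark 5.7.** We have not found the exact criterion for convergence on subsets in Euclidean spaces of finite dimension at least four. For $h=(1+t)^{-a}$, Theorems 4.2 and 5.5 place the critical exponent in $[1/4,1/2]$. Our necessity statements concern Hilbert norms only.
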